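\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PosSLP}{\textup{\textsc{PosSLP}}}
\newcommand{\SSR}{\textup{\textsc{SqrtSum}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The complexity of probability completion]{The complexity of probability completion in hierarchical models and Bayesian networks}
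\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partial table of probabilities is completable to a statistical model if its missing entries can be filled in to give a distribution in the model. We determine the complexity of deciding this for every hierarchical log-linear model, when the simplicial complex is fixed and the input is a rational partial table of arbitrary format. With one facet the problem is trivial. With two facets it is equivalent to the sum of square roots problem. With three or more it is equivalent to \PosSLP, the problem of finding the sign of the output of an arithmetic circuit. In particular, the independence model of three variables is already as hard as an arbitrary log-linear model. For the Bayesian networks of a fixed directed acyclic graph, we show that deciding completability up to a prescribed error in the total probability takes polynomial time if the graph has no immorality, and is NP-hard otherwise. For two graphs on four vertices, the exact problem is complete for the existential theory of the reals.

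\vspace{\baselineskip}

\noindent\textbf{Keywords:} Completion, log-linear model, hierarchical model, Bayesian network, arithmetic circuit, posynomial

\noindent\textbf{MSC2020 subject classification:} Primary: 62R01, Secondary: 68Q17, 14M25, 14P10
\end{abstract}

\maketitle

\section{Introduction}

Suppose that some entries of a table of probabilities have been measured and the others are missing. Before trying to recover the table under a statistical hypothesis, one wants to know whether the measured entries are consistent with that hypothesis at all. Let $\M$ be a set of probability distributions on $[n]=\{1,\dots,n\}$, let $E\subseteq[n]$, and let $y\in\R_{\ge0}^E$ be a \textit{partial observation}. A \textit{completion} of $y$ is a distribution $p\in\M$ with $p_E=y$, and the partial observations that have one form the \textit{completable region}. This paper asks how hard it is to decide membership in that region.

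Kubjas and Rosen \cite{KR} described the completable region for two independent random variables and every set $E$. For several independent variables, Kahle, Kubjas, Kummer, and Rosen \cite{KKKR} gave a semialgebraic description when $E$ is the diagonal, and studied the algebraic boundary when $|E|=\dim\M$. Cai, Recke, and Yahl \cite{CRY} passed to arbitrary log-linear models. When $E$ indexes $\dim\M$ linearly independent columns of the defining matrix, they showed that a positive partial observation has at most two completions, and they identified the boundary of the completable region. They also pointed out that explicit descriptions of the region are hard to obtain.

An example shows what an explicit description can look like. If $r\ge2$, then the diagonal entries $y_1,\dots,y_r$ of an $r\times r$ table can be completed to the joint distribution of two independent variables exactly when
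\[
\sqrt{y_1}+\dots+\sqrt{y_r}\le1.
\]
Every other pattern in a two-way table reduces to an inequality of this form or to a rational test \cite[Section 2]{KR}. For the diagonal of a three-way table one replaces the square roots by cube roots \cite[Theorem 4.1]{KR}. One might expect the remaining three-way patterns to need only longer formulas of the same kind. We will see instead that they can encode arbitrary arithmetic computations.

Two standard problems measure the difficulty. In \SSR, one is given positive integers $n_1,\dots,n_r,t$ and must decide whether $\sum_i\sqrt{n_i}\le t$. In \PosSLP, one is given a \textit{straight-line program}, that is, a sequence of additions, subtractions, and multiplications starting from the constant $1$, and must decide whether its output is positive. Allender, B\"urgisser, Kjeldgaard-Pedersen, and Miltersen \cite{ABKM} showed that an oracle for \PosSLP\ captures polynomial time with exact unit-cost arithmetic. The first problem reduces to the second. No converse reduction is known, and the best upper bounds for \PosSLP\ lie in the counting hierarchy \cite{ABKM,Mei}. Throughout, numbers are rational and written in binary, and \textit{reduces} and \textit{equivalent} refer to polynomial-time many-one reductions.

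Our main result, Theorem \ref{thm:main}, classifies all hierarchical models. Fix a simplicial complex $\Delta$ on the set of random variables, and let the input be a partial table in which each variable may have any number of states. Then deciding completability
\begin{enumerate}
\item[1.] takes polynomial time if $\Delta$ has one facet,
\item[2.] is equivalent to \SSR\ if $\Delta$ has two facets, and
\item[3.] is equivalent to \PosSLP\ if $\Delta$ has three or more facets.
\end{enumerate}
Theorem \ref{thm:upper} shows that nothing harder occurs among log-linear models, even when the defining matrix is part of the input and $E$ is arbitrary. Thus every completion problem for a log-linear model can be translated into one for three independent variables. For that model we also construct partial tables that miss the completable region by a doubly exponentially small amount (Corollary \ref{cor:close}).

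We then treat Bayesian networks. If an error $\varepsilon$ in the total probability is tolerated, completability to any log-linear model can be decided in time polynomial in the input and in $\log(1/\varepsilon)$. Theorem \ref{thm:dag} shows that the same task is NP-hard for every directed acyclic graph with an immorality. Theorem \ref{thm:etr} shows that one further vertex can make the exact problem as hard as solving polynomial systems over the reals.

The main work is the hardness in the third case above. The closest earlier results are the \PosSLP-hardness of semidefinite feasibility \cite{TV} and of monotone polynomial systems \cite{EY}. There, each arithmetic operation is enforced by a constraint of its own. A log-linear model has only one constraint that is not multiplicative, namely that the entries sum to one. We therefore build a single Laurent polynomial with positive coefficients whose minimizer carries out the computation and whose minimum value is known in advance. Auxiliary entries of a table also contribute to the sum, so the construction must account for all of them exactly.

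Section \ref{sec:lifts} reduces completability to a convex minimization, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:circuits} contains the encoding of arithmetic circuits. We classify hierarchical models in Section \ref{sec:hier} and turn to Bayesian networks in Section \ref{sec:dag}.

\section{Log-Linear Models and Lifts}\label{sec:lifts}

Let $A\in\mathbb{Z}_{\ge0}^{k\times n}$ have columns $a_1,\dots,a_n$ with equal positive sums, and write $A_F$ for the submatrix with columns in $F\subseteq[n]$. The set $F$ is \textit{facial} if some \textit{inner normal} $\omega\in\R^k$ satisfies $\ip{a_i}{\omega}=0$ for $i\in F$ and $\ip{a_i}{\omega}>0$ for $i\notin F$. The sets $\emptyset$ and $[n]$ are facial, and so are intersections of facial sets.

The non-negative toric variety $X_A^{\ge0}$ is the closure of $\{(\theta^{a_1},\dots,\theta^{a_n}):\theta\in\R^k_{>0}\}$. A non-negative vector $p$ belongs to it if and only if its support $F$ is facial and $\log p_F\in\im A_F^T$; see \cite{GMS} and \cite[Section 3]{CRY}. The \textit{log-linear model} $\M_A$ consists of the probability distributions in $X_A^{\ge0}$.

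\begin{definition}
A \textit{lift} of a partial observation $y$ to a model $\M$ is a non-negative multiple $p$ of an element of $\M$ with $p_E=y$. Its \textit{mass} is $\sum_ip_i$. The \textit{completion problem} asks whether $y$ has a lift of mass one. In the \textit{approximate completion problem}, the input also contains $\varepsilon\in(0,1)$. One must accept if there is a lift of mass one, and reject if there is no lift with mass in $[1-\varepsilon,1+\varepsilon]$.
\end{definition}

The existence statement in the next proposition is \cite[Section 3.2]{CRY}. We need to know in addition which masses occur.

\begin{proposition}\label{prop:lifts}
Let $S=\supp(y)$ and let $F$ be the smallest facial set containing $S$.
\begin{enumerate}
\item[1.] There is a lift of $y$ to $\M_A$ if and only if $F\cap E=S$ and $\log y_S\in\im A_S^T$.
\item[2.] In that case there is a unique lift of least mass $\rho$, and its support is $F$. Either it is the only lift, and we call $y$ \emph{rigid}, or the masses of the lifts fill $[\rho,\infty)$.
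\item[3.] One can compute $F$, and test for the existence of a lift and for rigidity, in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
The support of a lift is a facial set $F'\supseteq F$ with $F'\cap E=S$, so the two conditions are necessary. If they hold, then the logarithms of the lifts with support $F$ form a non-empty translate of
\[
L=\{v\in\im A_F^T:v_S=0\}.
\]
Setting the coordinates outside $F$ to zero turns any other lift into one of these and lowers its mass.

The space $L$ contains no non-zero vector $v\ge0$. Indeed, write $v=A_F^T\omega'$ and add to $\omega'$ a large multiple of an inner normal of $F$. This shows that $\{i\in F:v_i=0\}$ is facial, contradicting the minimality of $F$. Hence every non-zero vector of $L$ has a positive coordinate. The mass is therefore a strictly convex and proper function on the translate of $L$, and it has a unique minimizer $\exp(A_F^Tx)$. If $L\neq0$, it takes every value in $[\rho,\infty)$.

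Suppose that some facial set $F'\supsetneq F$ has $F'\cap E=S$, and let $\omega$ be an inner normal of $F$. The lifts with support $F'$ and entries $\exp\ip{a_i}{x+t\omega}$, for $t\in\R$, have all masses in $(\rho,\infty)$. If there is no such $F'$ and $L=0$, then the lift is unique.

The smallest facial set containing a given set is found by linear programming. To look for $F'$, it suffices to do this for the sets $F\cup\{j\}$. To test whether $\log y_S\in\im A_S^T$, write all numerators and denominators as products of powers of pairwise coprime integers greater than one, which takes polynomial time \cite{BDS}. The logarithms of these integers are linearly independent over $\mathbb{Q}$. So the condition holds exactly when the vector of exponents of each of them lies in $\im A_S^T$.
\end{proof}

Thus a partial observation with a lift is completable exactly when $\rho=1$ in the rigid case, and exactly when $\rho\le1$ otherwise.

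\section{Completion to a Log-Linear Model}\label{sec:upper}

We compare $\rho$ with $1$ by running Newton's method inside a straight-line program. This strategy comes from \cite{Tiw,ABKM,ESY}. The difficulty here is that the lift of least mass may have doubly exponentially small coordinates, so the Hessian of the mass may be very badly conditioned. We use estimates that do not depend on the Hessian.

Assume that $y$ has a lift and that $S\ne\emptyset$, since otherwise $\rho=0$. Delete the columns outside $F$ and then all redundant rows, so that $A$ is a $k\times n$ matrix of rank $k$. Let $I_0\subseteq S$ index a basis of $\im A_S$. Then $\rho$ is the minimum of
\[
f(x)=\sum_{i=1}^n\exp\ip{a_i}{x}\qquad\text{subject to}\qquad A_{I_0}^Tx=\log y_{I_0}.
\]
Let $x^*$ be the minimizer. Call $I\supseteq I_0$ \textit{admissible} if the columns of $A_I$ are linearly independent. Fix an integer $\kappa\ge2$ bounding the operator norms of $A$ and of $A_J^{-1}$ for all invertible $k\times k$ submatrices $A_J$. By Cramer's rule, we can compute such a $\kappa$ with polynomially many bits.

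\subsection{Locating the Lift of Least Mass}

\begin{lemma}\label{lem:ls}
Let $I$ be admissible, $p\in\R^n_{>0}$, and $r\in\R^n$. The linear system
\[
\ip{a_i}{h}=r_i\ \ (i\in I),\qquad \sum_{i=1}^n p_i\bigl(\ip{a_i}{h}-r_i\bigr)a_i\in\im A_I
\]
has a unique solution $h\in\R^k$, and $\|h\|\le\kappa\|r\|$.
\end{lemma}

\begin{proof}
The system says that $h$ minimizes $\sum_ip_i(\ip{a_i}{h}-r_i)^2$ on the affine space $A_I^Th=r_I$. In coordinates on that space, this is a weighted least squares problem of full column rank. By Cramer's rule and the Cauchy--Binet formula, the solution of such a problem is a convex combination of the solutions of its non-singular square subsystems \cite{BT}. Here these are the vectors $A_J^{-T}r_J$ with $J\supseteq I$ and $A_J$ invertible.
\end{proof}

For admissible $I$, let $x(I,\beta,\gamma)$ be the minimizer of $\sum_i\exp(\gamma_i+\ip{a_i}{x})$ subject to $A_I^Tx=\beta$. It exists and is unique by the proof of Proposition \ref{prop:lifts}. It is characterized by
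\begin{equation}\label{eq:opt}
A_I^Tx=\beta,\qquad \sum_i\exp(\gamma_i+\ip{a_i}{x})\,a_i\in\im A_I.
\end{equation}
Differentiating \eqref{eq:opt} gives the system of Lemma \ref{lem:ls} for $h=\dot x$, with $r_i=\dot\beta_i$ for $i\in I$ and $r_i=-\dot\gamma_i$ otherwise. By the implicit function theorem,
\begin{equation}\label{eq:lip}
\|x(I,\beta,\gamma)-x(I,\beta',\gamma')\|\le\kappa\bigl(\|\beta-\beta'\|+\|\gamma-\gamma'\|\bigr).
\end{equation}

Write $x(I,\beta)=x(I,\beta,0)$. The polyhedron $\{u\ge\mathbf{1}:Au\in\im A_{I_0}\}$ contains a multiple of the lift of least mass, so linear programming finds a rational point $u$ in it. Since $x(I,0,\log u)=0$, we obtain
\begin{equation}\label{eq:radius}
\|x(I,\beta)\|\le\kappa\bigl(\|\beta\|+\|\log u\|\bigr).
\end{equation}

The minimum \textit{value} of a function like $f$ can be approximated by known methods \cite{SV,BLNW}. Approximating the minimizer is the subject of \cite[Conjecture 7.3]{BDMWW}. We need it as a starting point for Newton's method, and we include a proof for our setting. It fixes one linear form at a time, in the manner of Tardos \cite{Tar}.

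\begin{lemma}\label{lem:locate}
A rational point within distance $2^{-\ell}$ of $x^*$ can be computed in time polynomial in $\ell$ and the size of the input.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest power of $1/2$ with $5n^2\kappa\delta\le2^{-\ell}$. We maintain an admissible set $I$ and a vector $\beta\in(\delta\mathbb{Z})^I$. Initially $I=I_0$ and $|\beta_i-\log y_i|\le\delta$, so that $\|x(I,\beta)-x^*\|\le n\kappa\delta$.

Suppose that $|I|<k$. Put $x^\circ=x(I,\beta)$ and $U=\{i:a_i\notin\im A_I\}$, and define
\[
g(x)=\log\sum_{i\in U}\exp\ip{a_i}{x},\qquad q_i(x)=\exp\bigl(\ip{a_i}{x}-g(x)\bigr)\quad(i\in U).
\]
The terms of $f$ outside $U$ are constant on the affine space $A_I^Tx=\beta$, so $x^\circ$ minimizes $g$ there. The function $g$ is convex and $\kappa$-Lipschitz. It can be evaluated to any number of bits in polynomial time by factoring out the largest term. Using the bound \eqref{eq:radius}, the ellipsoid method \cite[Theorem 4.3.13]{GLS} finds in polynomial time a rational point $x$ of the affine space with $g(x)\le g(x^\circ)+\delta^2$.

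By \eqref{eq:opt}, the vector $\sum_{i\in U}q_i(x^\circ)a_i$ is orthogonal to $x-x^\circ$. Therefore
\[
\sum_{i\in U}q_i(x^\circ)\log\frac{q_i(x^\circ)}{q_i(x)}=g(x)-g(x^\circ)\le\delta^2,
\]
and Pinsker's inequality gives $|q_i(x)-q_i(x^\circ)|\le\delta$ for all $i\in U$. Choose $j\in U$ with $\ip{a_j}{x}$ maximal. Then $q_j(x)\ge1/n$, so $|\log q_j(x)-\log q_j(x^\circ)|\le2n\delta$ and $|\ip{a_j}{x-x^\circ}|\le3n\delta$.

Let $\beta_j$ be a multiple of $\delta$ nearest to $\ip{a_j}{x}$, and add $j$ to $I$. Using the exact value $\ip{a_j}{x^\circ}$ in place of $\beta_j$ would leave the minimizer at $x^\circ$. So by \eqref{eq:lip}, the minimizer moves by at most $4n\kappa\delta$.

After at most $k\le n$ rounds, $A_I$ is invertible and $x(I,\beta)=A_I^{-T}\beta$ is within $5n^2\kappa\delta$ of $x^*$. All intermediate minimizers are also this close to $x^*$. Hence the entries of $\beta$ have polynomially many bits throughout.
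\end{proof}

\subsection{The Exact Comparison}

\begin{theorem}\label{thm:upper}
For log-linear models, with $A$, $E$, and $y$ all part of the input, the approximate completion problem can be solved in polynomial time, and the completion problem reduces to \PosSLP.
\end{theorem}

\begin{proof}
Since $\log f$ is $\kappa$-Lipschitz, Lemma \ref{lem:locate} gives $\log\rho$ to any number of bits. Together with Proposition \ref{prop:lifts}, this proves the first claim.

For the second, we begin with a separation bound. In the variables $\theta=\exp x$, the conditions \eqref{eq:opt} for $x^*$ are polynomial equations. So the point $\rho-1\in\R$ is defined by a formula with $k$ existential quantifiers. Its integer polynomials have degree at most $d$ and coefficients of at most $\tau$ bits, where $\log d$ and $\tau$ are polynomial in the input size. Quantifier elimination yields an equivalent formula whose integer polynomials have coefficients of $\tau d^{O(k)}$ bits \cite[Theorem 14.16]{BPR}. As this formula defines a single point, $\rho-1$ is a root of one of its non-zero polynomials. By Cauchy's bound, we can compute a polynomially bounded integer $P\ge1$ such that
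\[
\rho=1\qquad\text{or}\qquad|\rho-1|\ge\zeta:=2^{-2^P}.
\]

Next we define a rational iteration. Given $\theta\in\R^k_{>0}$, put $p_i=\theta^{a_i}$ and solve
\[
\ip{a_i}{h}=y_i/p_i-1\ \ (i\in I_0),\qquad\sum_ip_i\bigl(1+\ip{a_i}{h}\bigr)a_i\in\im A_{I_0}.
\]
This is a square linear system, and it is non-singular by Lemma \ref{lem:ls}. The next iterate has coordinates $\theta_l(1+h_l)$.

Let $e=x^*-\log\theta$ be the error, and assume $\|e\|\le1/(4\kappa^3)$. Put $r_i=\exp\ip{a_i}{e}-1-\ip{a_i}{e}$, so that $|r_i|\le\ip{a_i}{e}^2$. The lift of least mass has coordinates $p_i(1+\ip{a_i}{e}+r_i)$. Subtracting its optimality conditions shows that $h-e$ solves the system of Lemma \ref{lem:ls} for this $r$. Hence $\|h-e\|\le\kappa^3\|e\|^2$ and $\|h\|\le2\|e\|\le1/2$. The new error $e'=e-\log(\mathbf{1}+h)$ therefore satisfies
\[
\|e'\|\le\kappa^3\|e\|^2+\|h\|^2\le2\kappa^3\|e\|^2.
\]
After $t$ steps we have $2\kappa^3\|e\|\le2^{-2^t}$, so $\tilde\rho=\sum_i\theta^{a_i}$ satisfies $|\tilde\rho/\rho-1|\le2^{-2^t}$. For $t=P+2$ this error is at most $\zeta/8$, and we conclude that
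\[
\rho\le1\iff 1+\zeta/2-\tilde\rho>0,\qquad\qquad\rho=1\iff\zeta^2/4-(\tilde\rho-1)^2>0.
\]

It remains to compute these two numbers by short programs. Lemma \ref{lem:locate} provides a starting point with $\|e\|\le1/(4\kappa^3)$ whose coordinates have the form $q2^b$, where $q\in\mathbb{Q}$ and $b\in\mathbb{Z}$ have polynomially many bits. These coordinates, the monomials $\theta^{a_i}$, and $\zeta$ are computed by repeated squaring. The linear systems are solved by Cramer's rule, using programs of polynomial length for the determinant \cite{Ber}. We remove divisions by carrying numerators and denominators separately, and we finish by multiplying the final numerator by its denominator.
\end{proof}

\section{Arithmetic Circuits and Posynomials}\label{sec:circuits}

In this section, monomials may have negative exponents, and the \textit{degree} of a monomial is the sum of the absolute values of its exponents. A \textit{posynomial} is a sum of monomials with positive rational coefficients. It is a convex function of $\log z$ on the positive orthant. We fix a straight-line program with output $N$. Replacing $N$ by $2N-1$ does not change whether it is positive, so we assume $N\ne0$.

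\subsection{A Circuit of Probabilities}

We use a circuit with nodes $1,\dots,s$, in which the inputs of each node precede it. Node $j$ has a value $u_j\in[-1/2,1/2]$ and is of one of three kinds:
\[
\textit{source: }u_j=\tfrac12,\qquad\textit{relay: }u_j=\tfrac12u_a,\qquad\textit{gate: }u_j=\tfrac14(u_au_b+\eta\,u_cu_d),\quad\eta\in\{-1,0,1\}.
\]
The inputs of a gate need not be distinct. Every source and gate is followed by a chain of six relays, and only the last relay of a chain may be an input to a gate.

Represent each integer computed by the program as a quotient $u/v$ of two values at ends of chains, with $v>0$. The constant $1$ uses the chain of the source twice. A sum or difference of $u/v$ and $u'/v'$ uses gates with values $(uv'\pm u'v)/4$ and $vv'/4$. A product uses gates with values $uu'/4$ and $vv'/4$. The relays do not change these quotients. We obtain a circuit of linear size with a node $o$ such that $u_o$ has the sign of $N$.

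Give each source and gate the \textit{weight} $(5/4)^6$, and give the relays of each chain the weights $(5/4)^5,\dots,5/4,1$ in order. The weights $w_j$ lie in $[1,4]$. Counting inputs with multiplicity, they satisfy
\begin{equation}\label{eq:weights}
\sum_{a\text{ input of }j}w_a\le\tfrac54\,w_j.
\end{equation}
This inequality is the only purpose of the relays.

Node $j$ receives two variables $z_j^+$ and $z_j^-$, and we write $\sigma_j=z_j^++z_j^-$ and $\tau_j=z_j^+-z_j^-$. Let $z^*$ be the point with coordinates $z_j^\pm=(1\pm u_j)/2\in[1/4,3/4]$. At $z^*$ we have $\sigma_j=1$ and $\tau_j=u_j$. Define
\[
P_j^\pm=\begin{cases}
\frac12\pm\frac14&\text{for the source},\\[2pt]
\frac14+\frac14(\sigma_a\pm\tau_a)&\text{for a relay},\\[2pt]
\frac14+\frac18(\sigma_a\sigma_b\pm\tau_a\tau_b)+\frac18(\sigma_c\sigma_d\pm\eta\,\tau_c\tau_d)&\text{for a gate}.
\end{cases}
\]
As polynomials in $z$, these have non-negative coefficients and positive constant terms. They satisfy $P_j^\pm=z_j^\pm$ at $z^*$. Their sum $Q_j=P_j^++P_j^-$ is a polynomial in $\sigma_1,\dots,\sigma_{j-1}$ alone.

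\begin{definition}
A \textit{tangent} of a Laurent polynomial $B$ is an affine function $\lambda$ of $\sigma_1,\dots,\sigma_s$ such that $B-\lambda$ and its gradient with respect to $z$ vanish at $z^*$.
\end{definition}

The coordinates of $z^*$ may have exponentially many digits, but we will compute tangents without knowing them. Tangents add. A tangent of a product is obtained by multiplying tangents and taking the first-order Taylor polynomial at $\sigma=\mathbf{1}$. For $r\ge1$, put
\[
H_{j,r}=\frac{(P_j^+)^{r+1}}{(z_j^+)^r}+\frac{(P_j^-)^{r+1}}{(z_j^-)^r}.
\]
The function $P^{r+1}/z^r-(r+1)P+rz$ vanishes together with its gradient where $P=z$. So $H_{j,r}$ has a tangent, namely the first-order Taylor polynomial of
\begin{equation}\label{eq:tangent}
(r+1)Q_j-r\sigma_j.
\end{equation}

\begin{example}
Let node $1$ be the source and node $2$ its first relay. The tangents of $H_{1,1}$ and $H_{2,1}$ are $2-\sigma_1$ and $1+\sigma_1-\sigma_2$. Hence the posynomial $H_{1,1}+H_{2,1}+\sigma_2$ has the constant tangent $3$. By convexity its minimum is $3$, attained at $z_1=(\frac34,\frac14)$ and $z_2=(\frac58,\frac38)$.
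\end{example}

For a monomial $m$, let $B_m$ be the posynomial obtained by replacing each factor $(z_j^\pm)^r$ of $m$ with $\sigma_j^r$ and each factor $(z_j^\pm)^{-r}$ with $H_{j,r}$, where $r\ge1$. Then $B_m$ has a tangent. Since each $P_j^\pm$ has a positive constant term, $m$ itself occurs in $B_m$.

\subsection{A Closed Family of Monomials}

To realize a monomial as an entry of a table, we will need auxiliary entries for its factors and their inverses. These entries change the mass. We can compensate for an auxiliary monomial $m$ by including all of $B_m$, but the other monomials of $B_m$ then need auxiliary entries too. The next lemma shows that this process closes up.

\begin{lemma}\label{lem:closed}
One can compute in polynomial time a set $\Gamma$ of monomials of bounded degree with the following properties.
\begin{enumerate}
\item[1.] It is closed under inversion and contains every monomial of degree at most three.
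\item[2.] Every $m\in\Gamma\setminus\{1\}$ equals $m'v$, where $m'\in\Gamma$ has smaller degree and $v$ is a variable or the inverse of a variable.
\item[3.] For $m\in\Gamma$, every monomial of $B_m$ is a product of two elements of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a non-negative exponent vector $\alpha$, let $d_j(\alpha)$ be the degree of $z^\alpha$ in the two variables of node $j$. Define its \textit{size} by
\[
|\alpha|=\sum_{j:\,d_j(\alpha)>0}w_j\bigl(d_j(\alpha)+19\bigr).
\]
The size is monotone and subadditive. It is at least the degree, and multiplying by one variable increases it by at most $80$. Put
\[
\Gamma=\bigl\{z^{\alpha-\gamma}:\alpha,\gamma\ge0,\ |\alpha|^2+|\gamma|^2\le3000^2\bigr\}.
\]
By monotonicity we may always take $\alpha$ and $\gamma$ with disjoint supports. The degrees in $\Gamma$ are bounded, so $\Gamma$ can be listed in polynomial time. Properties 1 and 2 are immediate.

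Let $m=z^{\alpha-\gamma}\in\Gamma$, with disjoint supports. A monomial of $B_m$ has the form $z^{\alpha_1+\alpha_2-\gamma_1}$. Here $\alpha_1$ comes from the factors $\sigma_j^r$ and $\gamma_1$ from the denominators of the factors $H_{j,r}$. They have the same degrees at every node as $\alpha$ and $\gamma$, so $|\alpha_1|=|\alpha|$ and $|\gamma_1|=|\gamma|$. The monomial $z^{\alpha_2}$ comes from the numerators. Each node $j$ with $d_j(\gamma)>0$ contributes to it at most $d_j(\gamma)+2$ monomials of $P_j^\pm$. By \eqref{eq:weights},
\[
|\alpha_2|\le\sum_{j:\,d_j(\gamma)>0}\tfrac54\,w_j\bigl(d_j(\gamma)+21\bigr)\le\tfrac54\cdot\tfrac{22}{20}\,|\gamma|=\tfrac{11}{8}\,|\gamma|.
\]
The linear map $(a,b)\mapsto(a+cb,b)$ has norm $(c+\sqrt{c^2+4})/2$, which is less than $1.92$ for $c=11/8$. So the vector $(|\alpha_1+\alpha_2|,|\gamma_1|)$ has Euclidean length at most $1.92\cdot3000$.

Any $\beta\ge0$ splits as $\beta'+\beta''$ with both sizes at most $|\beta|/2+80$. To see this, list the variables of $z^\beta$ node by node, with multiplicity, and let $\beta'$ be the shortest initial segment of size at least $|\beta|/2$. The two parts share at most one node, so $|\beta'|+|\beta''|\le|\beta|+76$.

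Split $\alpha_1+\alpha_2$ and $\gamma_1$ in this way. Since $0.96\cdot3000+80\sqrt2<3000$, this writes our monomial as a product of two elements of $\Gamma$.
\end{proof}

We have made no attempt to lower the degree of the polynomial bound on $|\Gamma|$.

\begin{theorem}\label{thm:posy}
From a straight-line program with output $N\ne0$, one can compute in polynomial time a set $\Gamma$ as in Lemma \ref{lem:closed}, a posynomial $\Psi=\sum_{m\in\Sigma}c_mm$, and a rational number $T>0$, such that $\Gamma\subseteq\Sigma\subseteq\Gamma\cdot\Gamma$ and
\[
\min\Psi<T\ \text{ if }N>0,\qquad\qquad\min\Psi>T\ \text{ if }N<0.
\]
In particular, $\Psi$ takes the value $T$ on the positive orthant if and only if $N>0$.
\end{theorem}

\begin{proof}
Start with $100\sum_{m\in\Gamma}B_m$. Each $B_m$ has bounded size, so we can expand this sum and compute its tangent in polynomial time. Now take $j=s,s-1,\dots,1$ in turn, and let $t$ be the current coefficient of $\sigma_j$ in the tangent. If $t<0$, add $|t|\sigma_j$ to the posynomial. If $t>0$, add $tH_{j,1}$. By \eqref{eq:tangent}, this cancels the coefficient of $\sigma_j$ and changes no coefficient of a later node. The coefficients of earlier nodes change by half-integer multiples of $t$ totalling at most $2|t|$, so all numbers keep polynomially many bits.

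The result is a posynomial $\Psi_0=\sum_m c^0_mm$ whose tangent is a known constant $T\ge100$. Both $\sigma_j$ and $H_{j,1}$ have the form $B_m$ with $m\in\Gamma$. So the set $\Sigma$ of monomials of $\Psi_0$ satisfies $\Gamma\subseteq\Sigma\subseteq\Gamma\cdot\Gamma$. Define
\[
\Psi=\Psi_0-\tau_o^3.
\]
Since $100\sigma_o^3$ is one of the summands of $\Psi_0$, this is a posynomial with the same monomials. These include all variables and their inverses, so $\Psi$ attains its minimum and takes every larger value. We have
\begin{equation}\label{eq:value}
\Psi(z^*)=T-u_o^3,
\end{equation}
which settles the case $N>0$.

Suppose that $N<0$, so $u_o<0$. Put $\varphi(t)=t-1-\log t$, and note that $\varphi(t)\ge(\sqrt t-1)^2$. As $z^*$ is a critical point of $\Psi_0$, we have the relative entropy identity (compare \cite{CS})
\[
\Psi_0(z)-T=\sum_mc^0_m\,m(z^*)\,\varphi\!\left(\frac{m(z)}{m(z^*)}\right).
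\]
Keeping only the terms $m=z_o^\pm$ gives
\begin{equation}\label{eq:growth}
\Psi_0(z)-T\ge100\sum_\pm\Bigl(\sqrt{z_o^\pm}-\sqrt{(1\pm u_o)/2}\Bigr)^2.
\end{equation}

Let $\Omega$ be the part of the positive orthant where $z_o^+\le1$ and $z_o^-\le1$. On $\Omega$ we have $|\tau_o|\le1$, and the right side of \eqref{eq:growth} is at least $\frac{100}{8}(\tau_o-u_o)^2$. Hence
\[
\Psi-T\ge(\tau_o-u_o)^2-\tau_o^3>0\qquad\text{on }\Omega.
\]
The last inequality is clear for $\tau_o<0$. For $\tau_o\ge0$ it follows from $(\tau_o-u_o)^2>\tau_o^2\ge\tau_o^3$.

On the boundary of $\Omega$ in the positive orthant, one of $z_o^\pm$ equals $1$. There \eqref{eq:growth} gives
\[
\Psi-T\ge100\bigl(1-\sqrt3/2\bigr)^2-1>\tfrac18\ge\Psi(z^*)-T.
\]
Since $\Psi$ is convex in $\log z$, it follows that $\Psi>\Psi(z^*)>T$ outside $\Omega$.
\end{proof}

Theorem \ref{thm:posy} already shows that comparing the unconstrained minimum of a posynomial of bounded degree with a rational number is \PosSLP-hard. The condition $\Gamma\subseteq\Sigma\subseteq\Gamma\cdot\Gamma$ is what lets us place $\Psi$ in a table with only three or four variables.

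\section{Completion to a Hierarchical Model}\label{sec:hier}

Let $\Delta$ be a simplicial complex whose vertices are the random variables. Once each variable is given a finite set of states, the \textit{hierarchical model} of $\Delta$ is the log-linear model parametrized by
\[
p(x)=\prod_{K\text{ facet of }\Delta}\theta_K(x_K).
\]
An instance of the completion problem for $\Delta$ is a table of any format, listed in full, in which each cell is blank or holds a non-negative rational number. We first prove hardness for three small complexes and then show that these account for all others.

\subsection{Three Hard Complexes}

Fix $\Gamma$, $\Sigma$, $\Psi=\sum c_mm$, and $T$ as in Theorem \ref{thm:posy}. We will use the following observation. Suppose that $\xi:\Sigma\to\R_{>0}$ satisfies
\begin{equation}\label{eq:mult}
\xi(m_1m_2)=\xi(m_1)\xi(m_2)\qquad\text{whenever }m_1,m_2\in\Gamma\text{ and }m_1m_2\in\Sigma.
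\end{equation}
Then $\xi(m)=m(z)$ for all $m\in\Sigma$, where $z$ lists the values of $\xi$ on the variables. Indeed, \eqref{eq:mult} gives $\xi(1)=1$ and $\xi(v^{-1})=\xi(v)^{-1}$ for each variable $v$. The claim follows on $\Gamma$ by induction on the degree, and then on $\Sigma\subseteq\Gamma\cdot\Gamma$.

\begin{proposition}\label{prop:indep}
The problem \PosSLP\ reduces to the completion problem for three independent variables, with all observed entries positive.
\end{proposition}

\begin{proof}
Give each variable the state set $\Sigma$. Observe the cells $(m_1,m_2,m_3)$ with $m_1m_2m_3=1$, and give them the values $c_{m_1}c_{m_2}c_{m_3}/T^3$. A lift is a non-negative tensor of rank one, which we write as
\[
p(m_1,m_2,m_3)=\frac{c_{m_1}c_{m_2}c_{m_3}}{T^3}\,\xi_1(m_1)\,\xi_2(m_2)\,\xi_3(m_3).
\]
The cell $(1,1,1)$ is observed, so we may scale the factors to have $\xi_1(1)=\xi_2(1)=\xi_3(1)=1$.

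For $m\in\Gamma$, all permutations of $(m,m^{-1},1)$ are observed. Hence the three functions $\xi_i$ are positive and agree on $\Gamma$, and $\xi_i(m^{-1})=\xi_i(m)^{-1}$ there. The permutations of $(m_1m_2,m_1^{-1},m_2^{-1})$ then show that each $\xi_i$ is positive on $\Sigma$ and satisfies \eqref{eq:mult}. So $\xi_i(m)=m(z)$ for a single positive point $z$. Conversely, every positive $z$ gives a lift. Its mass is $(\Psi(z)/T)^3$, so a completion exists if and only if $N>0$.
\end{proof}

\begin{corollary}\label{cor:close}
For each $r\ge1$ there is a three-way partial table $y$, of bit size polynomial in $r$, with the following property. It has no completion to the independence model, but $y/\rho$ has one for some $\rho$ with $1<\rho\le1+2^{-2^r}$.
\end{corollary}

\begin{proof}
Take the program that squares $1$ a total of $r$ times and multiplies the result by $1-1-1$. Each squaring replaces the denominator $v$ in the circuit by a number smaller than $v^2$. As $N=-1$, we get $-2^{-2^r}\le u_o<0$. By \eqref{eq:value} and $T\ge100$, the least mass in Proposition \ref{prop:indep} satisfies $1<\rho\le(1+|u_o|^3/100)^3\le1+2^{-2^r}$.
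\end{proof}

The next two reductions also use observed zeros. If we forbid some entries of the factors $\theta_K$, then the set $F$ of cells that use no forbidden entry is facial. The indicator vector of the forbidden entries is an inner normal.

\begin{lemma}\label{lem:nomore}
Let $F$ be facial, and suppose that the cells observed to be zero are exactly those outside $F$. Suppose that the lifts with support $F$ are the tables $p(z)$, for positive $z$, whose entries on $F$ are positive multiples of monomials and sum to $\Psi(z)$. Then there are no other lifts.
\end{lemma}

\begin{proof}
The support of any other lift is a facial set $F'\subsetneq F$ containing all positive observations. Let $\omega$ be an inner normal of $F'$. Multiplying $p(\mathbf{1})$ entrywise by $\exp(A^T\omega)$ gives a lift $p(z)\ne p(\mathbf{1})$ with $p(z)\ge p(\mathbf{1})$. This is impossible, because every variable and its inverse occur among the monomials.
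\end{proof}

In the situation of Lemma \ref{lem:nomore}, dividing the observations by $T$ gives a partial table that is completable if and only if $N>0$.

\begin{proposition}\label{prop:path}
The problem \PosSLP\ reduces to the completion problem for the path with facets $\{1,2\}$, $\{2,3\}$, $\{3,4\}$.
\end{proposition}

\begin{proof}
The parametrization is $p(a,b,c,d)=f_b(a)\,g_{bc}\,h_c(d)$. We call the states $b$ \textit{rows} and the states $c$ \textit{columns}. Each row carries a vector $f_b$, each column carries a vector $h_c$, and the \textit{block} $(b,c)$ of the table is the matrix $g_{bc}f_bh_c^T$. By forbidding entries, we may choose the length of each vector and the set of non-zero blocks.

We describe the table $p(z)$. It depends on a small rational number $\delta>0$. Put $\Gamma'=\Gamma\setminus\{1\}$. For each $m\in\Gamma'$ there is a column $m$, with vector $(\delta,m)$.

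Suppose that the entries of a row vector $f_b$ are multiples of monomials $\mu_1,\mu_2,\dots$, and that $\mu_j/\mu_i=m\in\Gamma'$. To \textit{link} this row to column $m$ means to include the block $(\delta/\mu_j)f_bh_m^T$ and to observe its entries $(j,1)$ and $(i,2)$. Both of these are constants. Every monomial in the block is a ratio of two of the $\mu_l$. The rows are as follows.
\begin{enumerate}
\item[(a)] For $m\in\Gamma'$, there is a row $(1,m)$ linked to the columns $m$ and $m^{-1}$.
\item[(b)] For distinct $m_1,m_2\in\Gamma'$ with $m_1m_2\in\Gamma'$, there is a row $(1,m_1,m_1m_2)$. Its three pairs of entries are linked to the columns $m_1$, $m_2$, and $m_1m_2$.
\item[(c)] For $m\in\Sigma\setminus\Gamma$, choose $m_1,m_2\in\Gamma'$ with $m=m_1m_2$. There is a row $(\delta,m_1)$, linked to one of the columns $m_1$, $m_1^{-1}$ that differs from $m_2$. With column $m_2$ it forms the block $c_m(\delta,m_1)^T(\delta,m_2)$, whose entry $c_m\delta^2$ is observed.
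\item[(d)] For $m\in\Gamma'$, there is a row $(1)$. With column $m$ it forms a block $\lambda_m(\delta,m)$, whose first entry is observed.
\item[(e)] One more row and column, both of length one, form an observed block $\lambda_1$.
\end{enumerate}
No pair of a row and a column is used twice. The blocks in (a), (b), and (c) contain the terms $c_mm$ for $m\in\Sigma\setminus\Gamma$. All their other entries are multiples of monomials in $\Gamma$, with coefficients of order $\delta$. So for a small $\delta$ with polynomially many bits, there are positive rationals $\lambda_m$ and $\lambda_1$ for which the entries of $p(z)$ sum to $\Psi(z)$.

Each $p(z)$ is a lift. Any lift with the same support is the entrywise product of $p(\mathbf{1})$ with $f'_b(a)\,g'_{bc}\,h'_c(d)$ for some positive factors. Put $\xi(m)=h'_m(2)/h'_m(1)$. A link forces $f'_b(j)/f'_b(i)=\xi(m)$. The rows (a) therefore give $\xi(m^{-1})=\xi(m)^{-1}$, and the rows (b) give $\xi(m_1m_2)=\xi(m_1)\xi(m_2)$.

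Induction on the degree now gives $\xi(m)=m(z)$ on $\Gamma'$, where $z$ lists the values of $\xi$ on the variables. The only step not covered directly by (b) is $m=v^2$, and there we use $v=v^2\cdot v^{-1}$. The links then determine each $f'_b$ up to scale, and an observed entry determines the scale of each block. So the lift is $p(z)$, and Lemma \ref{lem:nomore} applies.
\end{proof}

The third complex gives the model of no three-way interaction. Its ability to encode arbitrary linear relations is familiar from De Loera and Onn \cite{DO}.

\begin{proposition}\label{prop:triangle}
The problem \PosSLP\ reduces to the completion problem for the complex with facets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$.
\end{proposition}

\begin{proof}
Here $p(a,b,c)=f(a,b)\,h(a,c)\,g(b,c)$. So each slice $p(a,\cdot,\cdot)$ is obtained from one common matrix $g$ by scaling rows and columns. By forbidding entries of $f$ and $h$, we may restrict each slice to a submatrix of our choice. A positive $2\times2$ slice is then subject to a single condition: its cross ratio equals that of the same submatrix of $g$.

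The matrix $g$ has a row and a column labelled $0$, and we may scale it so that these consist of ones. Let $\delta>0$ be small. A $2\times2$ slice with all entries observed to be $\delta$ forces a cross ratio of $g$ to equal one. Using row $0$ or column $0$, we can thus force two entries in the same row or column of $g$ to be equal. Using both, we can force an entry to equal one.

For each $m\in\Sigma$, add a row and a column labelled $m$, and put $\xi(m)=g(m,m)$. For each instance of \eqref{eq:mult}, add new rows $b,b'$ and new columns $c,c'$. Require that
\[
g(b,c)=\xi(m_1m_2),\qquad g(b,c')=\xi(m_1),\qquad g(b',c)=\xi(m_2),\qquad g(b',c')=1,
\]
and that this submatrix has cross ratio one. An equation such as $g(b,c)=\xi(m)$ is imposed in two steps, as $g(b,c)=g(b,m)=g(m,m)$. These requirements can be met if and only if $\xi$ satisfies \eqref{eq:mult}, that is, if and only if $\xi(m)=m(z)$ for some positive $z$.

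For each $m\in\Sigma\setminus\{1\}$, add a slice on $\{0,m\}\times\{0,m\}$. Observe the value $\delta^2/c_m$ at $(0,0)$ and the value $\delta$ at $(0,m)$ and $(m,0)$. The remaining entry is then $c_m\xi(m)$. Choose $\delta$ so that the observed entries sum to less than $c_1$, and add an observed $1\times1$ slice that makes up the difference. The entries now sum to $\Psi(z)$, and Lemma \ref{lem:nomore} applies.
\end{proof}

\subsection{The Classification}

We pass from a complex to smaller ones by deleting vertices and taking links, as in \cite{BS}.

\begin{theorem}\label{thm:main}
Fix a simplicial complex $\Delta$, and let the numbers of states be part of the input. The completion problem for the hierarchical model of $\Delta$
\begin{enumerate}
\item[1.] can be solved in polynomial time if $\Delta$ has one facet,
\item[2.] is equivalent to \SSR\ if $\Delta$ has two facets,
\item[3.] is equivalent to \PosSLP\ if $\Delta$ has at least three facets.
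\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{1.} The model is the whole simplex. The observed entries must sum to at most one, with equality if no cell is blank.

\medskip

\noindent\textit{2.} Slice the table according to the state of the variables common to both facets. The toric variety consists of the tables whose slices are matrices of rank at most one. By Proposition \ref{prop:lifts}, we may assume that $y$ is non-zero and has a lift. We compute $\rho$ as in \cite[Section 2]{KR}.

In each slice, the positive observations are the edges of a bipartite graph on the rows and columns that they meet. The entries in the rows and columns of one connected component $C$ are determined by $y$. Their sum $b_C$ is a rational number computable in polynomial time. Write the slice of a lift as $uv^T$, and let $U_C$ and $V_C$ be the sums of $u$ and $v$ over $C$. Then $U_CV_C=b_C$, so by the Cauchy--Schwarz inequality the mass of the slice is at least
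\[
\Bigl(\sum_CU_C\Bigr)\Bigl(\sum_CV_C\Bigr)\ge\Bigl(\sum_C\sqrt{b_C}\Bigr)^2=\sum_{C,C'}\sqrt{b_Cb_{C'}}.
\]
Equality is attained by setting the remaining rows and columns to zero and rescaling each component so that $U_C=V_C$. Hence $\rho$ is an explicit sum of square roots of positive rationals. After clearing denominators, the question whether $\rho\le1$ is an instance of \SSR. If $y$ is rigid, then no slice has two components, so $\rho$ is rational and we test $\rho=1$ directly.

Conversely, each facet has a vertex outside the other facet. Giving all other variables a single state yields the independence model of these two. For $r\ge2$, the inequality $\sum_{i=1}^r\sqrt{n_i}\le t$ holds if and only if the diagonal entries $n_i/t^2$ are completable \cite[Theorem 2.2]{KR}. The case $r=1$ is decided directly.

\medskip

\noindent\textit{3.} The problem reduces to \PosSLP\ by Theorem \ref{thm:upper}. Call a complex \textit{hard} if \PosSLP\ reduces to its completion problem. A complex with a hard induced subcomplex is hard, since the other variables can be given a single state.

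We claim that the boundary of the simplex on $r\ge3$ vertices is hard. For $r=3$ this is Proposition \ref{prop:triangle}. For $r>3$, give the last variable two states. A positive table lies in the toric variety exactly when the entrywise quotient of its two slices lies in the toric variety for $r-1$. By taking limits, this remains true when only the first slice is assumed positive. Given an instance $y$ for $r-1$, observe the whole first slice as a constant table of mass $1/2$, and put $y/2$ in the second slice. The new instance is completable if and only if $y$ is.

So $\Delta$ is hard if it has a minimal non-face with at least three vertices. Otherwise $\Delta$ is the clique complex of a graph $G$. Three isolated vertices and the path on four vertices are hard by Propositions \ref{prop:indep} and \ref{prop:path}. The four-cycle is hard as well. To see this, give two adjacent variables the same states, and observe zero in every cell where they differ. What remains is the model of Proposition \ref{prop:triangle}.

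Suppose that $G$ has none of these three graphs as an induced subgraph. Then its complement has no triangle, no induced path on four vertices, and no induced pair of disjoint edges. A shortest odd cycle would contain one of the first two, so the complement is bipartite. By the third condition, at most one of its components has an edge. That component is complete bipartite, because two non-adjacent vertices on opposite sides would be joined by an induced path with at least four vertices. Hence $G$ has at most two maximal cliques, contrary to assumption.
\end{proof}

Combining Theorem \ref{thm:upper} with Proposition \ref{prop:indep} gives the following.

\begin{corollary}
The completion problem for arbitrary log-linear models, with the matrix $A$ part of the input, is equivalent to \PosSLP\ and to the completion problem for three independent variables.
\end{corollary}

\section{Completion to a Bayesian Network}\label{sec:dag}

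Let $G$ be a directed acyclic graph whose vertices are random variables. Its \textit{Bayesian network} $\M_G$ consists of the tables
\[
p(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{pa}(v)}),
\]
where $\theta_v$ is a conditional distribution of $v$ given its parents. As before, $G$ is fixed and the numbers of states are part of the input. Giving some variables a single state yields the network of the subgraph induced on the others. An \textit{immorality} is a subgraph $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent.

\begin{theorem}\label{thm:dag}
Fix a directed acyclic graph $G$.
\begin{enumerate}
\item[1.] If $G$ has no immorality, then the approximate completion problem for $\M_G$ can be solved in polynomial time. The completion problem is classified by Theorem \ref{thm:main}, with the maximal cliques of the underlying undirected graph as facets.
\item[2.] If $G$ has an immorality, then both problems are NP-hard.
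\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{1.} In this case a distribution lies in $\M_G$ if and only if it factors over the cliques of the underlying undirected graph \cite[Section 3.2.2]{Lau}. Since $\M_G$ is compact, it equals the hierarchical model of the clique complex. Theorems \ref{thm:upper} and \ref{thm:main} apply.

\medskip

\noindent\textit{2.} We may assume that $G$ is $X\to Z\leftarrow Y$. A non-negative table is then a multiple of an element of $\M_G$ exactly when its margin $\sum_zp(x,y,z)$ has rank at most one. We reduce from the NP-complete problem \textsc{Partition}. It asks, for positive integers $w_1,\dots,w_r$ with sum $W$, whether some of them sum to $W/2$.

Give $X$ and $Y$ the states $[r]$, and give $Z$ the states $1,2$. Observe
\[
p(i,i,1)=w_i^2,\qquad p(i,i,2)=0,\qquad p(i,j,1)=w_iw_j/2\quad(i\ne j).
\]
A lift is determined by its margin. The possible margins are the matrices $(w_iw_jt_i/t_j)$ with $t$ positive and $t_i/t_j\ge1/2$ for all $i,j$. After scaling, we may take $t\in[1,2]^r$. The mass $(\sum_iw_it_i)(\sum_jw_j/t_j)$ is convex in $\log t$, so its maximum is attained at a vertex of this cube. At a vertex where the indices with $t_i=2$ have total weight $d$, the mass is
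\[
(W+d)(W-d/2)=\tfrac98W^2-\tfrac12(d-W/2)^2.
\]
Divide the observations by $\frac98W^2$. If a partition exists, there is a lift of mass one. Otherwise every lift has mass at most $1-1/(9W^2)$, and we take $\varepsilon=1/(10W^2)$.
\end{proof}

\begin{example}
In this construction, let $r$ be even and all $w_i=1$. The mass is strictly convex in each $\log t_i$ separately, so only vertices of the cube can maximize it. The partial table therefore has exactly $\binom{r}{r/2}$ completions.
\end{example}

The class $\exists\R$ consists of the problems that reduce to deciding whether a system of integer polynomial equations and inequalities has a real solution. The following problem is complete for it \cite{AAM}: given equations of the forms $t_i=1$, $t_i+t_j=t_l$, and $t_it_j=1$, decide whether they have a solution $t\in[1/2,2]^r$.

\begin{theorem}\label{thm:etr}
Suppose that $G$ has an induced subgraph consisting of an immorality $X\to Z\leftarrow Y$ and a fourth vertex $V$, which in this subgraph is isolated or lies only on the edge $Z\to V$. Then the completion problem for $\M_G$ is $\exists\R$-complete.
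\end{theorem}

\begin{proof}
The parametrization shows that the problem is in $\exists\R$. For hardness we may assume that $G$ has four vertices. Lifts then have the form $q(x,y,z)\,\theta(v\mid z)$, where the margin $\sum_zq(x,y,z)$ has rank at most one. If $V$ is isolated, $\theta$ does not depend on $z$.

Give $Z$ and $V$ the states $0,1,\dots,r,*$. For each $z\in\{0,\dots,r\}$, our instance will have a positive observation in some cell $(x,y,z,z)$. So every lift has $\theta(z\mid z)>0$, and we may put $u_z=1/\theta(z\mid z)$. Fix a pair $(x,y)$ and numbers $c_0,\dots,c_r\ge0$. Observing $p(x,y,z,z)=c_z$ for $0\le z\le r$ forces $q(x,y,z)=c_zu_z$. The margin at $(x,y)$ is then at least $\sum_zc_zu_z$. Observing in addition that $p(x,y,*,v)=0$ for all $v$ forces equality.

In this way we prescribe $2\times2$ submatrices of the margin, on pairwise disjoint sets of rows and of columns. For the equations $t_i=1$, $t_i+t_j=t_l$, and $t_it_j=1$ we prescribe, respectively,
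\[
\begin{pmatrix}u_i&u_0\\u_0&u_0\end{pmatrix},\qquad
\begin{pmatrix}u_i+u_j&u_l\\u_0&u_0\end{pmatrix},\qquad
\begin{pmatrix}u_i&u_0\\u_0&u_j\end{pmatrix}.
\]
For each variable $t_i$ we also prescribe
\[
\begin{pmatrix}{\ge}\,u_0&2u_i\\u_0&u_0\end{pmatrix},\qquad
\begin{pmatrix}{\ge}\,u_i&2u_0\\u_0&u_0\end{pmatrix},
\]
where the upper left entry is only bounded from below. In a lift, all these submatrices have rank one. Hence $t_i=u_i/u_0$ is a solution in $[1/2,2]^r$.

Conversely, let $t$ be a solution. For $\lambda\ge2(r+1)$, put $u=\lambda(1,t_1,\dots,t_r)$. Then $\sum_v1/u_v\le1$, so we can set $\theta(v\mid z)=1/u_v$ for $v\ne*$ and give the remaining probability to $*$. Each prescribed submatrix can be realized as $\lambda ab^T$, where $a,b\in\R^2_{>0}$ are independent of $\lambda$ and have entries at most $8$. If there are $B$ submatrices, concatenating these vectors gives a margin of rank one and total $\lambda M$, where $0<M\le256B^2$. Place any part of the margin not fixed by the observations on $z=*$. This gives a lift of mass $\lambda M$.

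So lifts of every mass at least $512(r+1)B^2$ exist. After dividing the observations by this number, the partial table is completable if and only if the system has a solution.
\end{proof}

We do not know the full list of directed acyclic graphs for which the completion problem is $\exists\R$-complete.

\end{document}
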